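# Sample-Optimal and Polynomial-Time Replicable Mean Estimation with Distance-Preserving Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

A replicable estimator returns exactly the same answer, with high probability, when it is rerun on fresh data with the same random seed. Hopkins et al. (2024) showed that replicable mean estimation in $d$ dimensions requires, and can be done with, about $d^2$ samples. Their optimal estimator takes exponential time, known polynomial-time estimators use about $d^3$ samples, and they left open whether this gap can be closed. In this work, we close it. Our main tool is an *unbiased sparsification operator that nearly preserves Hellinger distance*. Applying it along a binary tree gives polynomial-time correlated sampling for *all product distributions*, with disagreement probability at most a constant times the total variation distance. As a special case, we obtain a polynomial-time rounding scheme with the guarantee of the "spherical cubes" of Kindler et al. (2008). Finally, for distributions with covariance at most a given matrix $\Sigma$, we give a polynomial-time $\rho$-replicable estimator with error $\varepsilon$ that uses $\mathcal O\big((\operatorname{tr}\Sigma^{1/2})^2/(\rho^2\varepsilon^2)\big)$ samples, plus the usual confidence term. We prove a matching lower bound for every $\Sigma$.

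## 1 Introduction

Two analysts who run the same procedure on independent samples normally obtain different answers. Impagliazzo et al. (2022) observed that shared randomness can make the answers identical. In one dimension it suffices to round the estimate to a randomly shifted grid. In high dimensions, the known methods that use few samples need exponential time (Bun et al., 2023; Karbasi et al., 2023; Hopkins et al., 2024).

**1.1. Replicable mean estimation.** We use the following standard notion.

**Definition 1 (Replicability).** An algorithm $\mathcal A$ is $\rho$-replicable on a distribution $\mathcal D$ if
$$\Pr[\mathcal A(X;r)\ne\mathcal A(X';r)]\le\rho,$$
where $X,X'\sim\mathcal D^n$ are independent and $r$ is a common random seed.

The task is to estimate the mean $\mu\in\mathbb R^d$ of $\mathcal D$ replicably, with Euclidean error at most $\varepsilon$ and failure probability at most $\delta$. For covariance at most $I$, Hopkins et al. (2024) proved that the sample complexity is $d^2/(\rho^2\varepsilon^2)$, up to logarithmic factors and the dependence on $\delta$.

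**1.2. From coordinate-wise rounding to joint rounding.** The standard approach computes an ordinary estimate and then rounds it.

**Definition 2 (Stable Rounding).** A random map $\mathcal R:\mathbb R^d\to\mathbb Z^d$ is an $S$-stable rounding if, for all $x,y$,
$$\|\mathcal R(x)-x\|_\infty<1\quad\text{almost surely},\qquad \Pr[\mathcal R(x)\ne\mathcal R(y)]\le S\|x-y\|_2 .$$

An $S$-stable rounding yields an estimator that uses $\mathcal O(S^2d^2/(\rho^2\varepsilon^2))$ samples. Rounding coordinates separately is fast, but the probabilities of disagreement add up, which gives $S=\sqrt d$. Kindler et al. (2008) achieved $S=\mathcal O(1)$ by rounding all coordinates jointly. Their scheme examines exponentially many random shifts.

Joint rounding is an instance of *correlated sampling* (Broder, 1997; Kleinberg and Tardos, 2002; Holenstein, 2007). Here one draws from any given distribution, using a shared seed, so that the draws for $P$ and $Q$ differ with probability $\mathcal O(\mathrm{TV}(P,Q))$. The classical procedures take time proportional to the size of the domain, which is exponential in $d$ even for product distributions.

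Hopkins et al. (2024) showed that efficient sample-optimal estimators correspond to efficient tilings of space with small surface area. They improved the cubic bound by logarithmic factors, and obtained further gains in relaxed models that allow preprocessing, adaptive sampling, or approximate replicability.

*To our knowledge, no polynomial-time estimator in the standard model was known to use $d^{3-\Omega(1)}$ samples. Can the optimal number of samples be reached in polynomial time?*

**Table 1.** Summary of results. Constants and the dependence on $\delta$ are hidden. Logarithmic factors are hidden only in the columns for earlier work.

| | Earlier, polynomial time | Earlier, exponential time | **This work, polynomial time** | Theorems |
|---|---|---|---|---|
| Correlated sampling of products (disagreement) | $\sum_j\mathrm{TV}(P_j,Q_j)$ | $\mathrm{TV}(P,Q)$ | $\mathrm{TV}(P,Q)$ | 3 |
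| Rounding (stability $S$) | $\sqrt d$ | $1$ | $1$ | 4 |
| $d$ statistical queries (samples) | $\frac{d^2}{\rho^2\varepsilon^2}$ | $\frac{d}{\rho^2\varepsilon^2}$ | $\frac{d}{\rho^2\varepsilon^2}$ | 5 |
| Mean, covariance $\preceq I$ (samples) | $\frac{d^3}{\rho^2\varepsilon^2}$ | $\frac{d^2}{\rho^2\varepsilon^2}$ | $\frac{d^2}{\rho^2\varepsilon^2}$ | 6, 7 |

## 2 Summary of Contributions

**2.1. Distance-preserving sparsification.** We construct an unbiased operator that replaces a probability vector by a sparse weight vector. It increases squared Hellinger distances, in expectation, by a factor of only $1+\mathcal O(1/\log d)$ (Theorem 1).

**2.2. Correlated sampling for product distributions.** We merge coordinates along a balanced binary tree and sparsify after each merge. The tree has logarithmic depth, so the total distortion is constant. This gives a polynomial-time sampler with disagreement probability $\mathcal O(\mathrm{TV}(P,Q))$ (Theorems 2 and 3).

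**2.3. Stable rounding.** We obtain a $5$-stable rounding that runs in expected time $d^{3+o(1)}$ (Theorem 4).

**2.4. Optimal replicable estimation.** We save a factor of $d$ in samples over earlier efficient methods, both for statistical queries (Theorem 5) and for mean estimation (Theorem 6). For mean estimation the bound is optimal up to a constant factor for every covariance bound $\Sigma$ (Theorem 7).

## 3 Unbiased Sparsification that Preserves Distances

A *weight vector* is a finitely supported function $w:\mathbb Z^k\to[0,\infty)$. We write $\|w\|_0$ for the size of its support and put
$$H^2(w,w')=\tfrac12\sum_z\Big(\sqrt{w(z)}-\sqrt{w'(z)}\Big)^2 .$$
For probability distributions, $H^2\le\mathrm{TV}$. For products $P=\bigotimes_jP_j$ and $Q=\bigotimes_jQ_j$,
$$H^2(P,Q)=1-\prod_j\big(1-H^2(P_j,Q_j)\big)\le\sum_jH^2(P_j,Q_j). \tag{1}$$
Running times count arithmetic operations, evaluations of elementary functions, and draws of uniform reals. Appendix E treats finite precision.

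**3.1. Shared marks.** Each point $z\in\mathbb Z^k$ needs a random mark on which different runs agree. Pairwise independence is enough. A *family of marks* is
$$U_z=\big(b+\langle a,z\rangle\big)\bmod 1,\qquad (a,b)\ \text{uniform on }[0,1)^{k+1}.$$
Each $U_z$ is uniform and independent of $a$. For $z\ne z'$, the difference $U_z-U_{z'}$ is uniform modulo $1$ and depends only on $a$. Hence the marks are pairwise independent.

**3.2. The operator.** The usual unbiased sparsifier keeps an entry $p\le1/K$ if $U_z<Kp$, and gives it weight $1/K$. For two nearby entries $p$ and $q$, this turns the second-order quantity $(\sqrt p-\sqrt q)^2$ into the first-order quantity $|p-q|$. To avoid this, we let entries fade in and out slowly on a logarithmic scale.

Fix the parameters
$$L=1+\lceil\log_2d\rceil,\qquad c=4\pi\sqrt L,\qquad K=de^{c}=d^{1+o(1)},\qquad \kappa=1+\frac{4\pi^2}{c^2}=1+\frac1{4L}.$$

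**Definition 3 (Smooth Sparsification).** Let $\varphi(\tau)=\sqrt{2/c}\,\sin(\pi\tau/c)$ for $\tau\in[0,c]$, and $\varphi(\tau)=0$ otherwise. Let
$$g(s)=\frac{\varphi(\ln(s/d))^2}{s}\quad(s>0),\qquad W(p,u)=\sum_{i\in\mathbb Z}g\Big(\frac{u+i}{p}\Big)\quad(p>0),$$
with $g(s)=0$ for $s\le0$ and $W(0,u)=0$. Given a family of marks, define
$$[\mathcal C(w)](z)=W(w(z),U_z).$$

**Theorem 1.** *Let $w,w'$ be weight vectors, sparsified with the same marks. Then*

1. $\mathbb E\,\mathcal C(w)=w$;
2. $\mathbb E\|\mathcal C(w)\|_0\le K\|w\|_1$;
3. $\operatorname{Var}\|\mathcal C(w)\|_1\le\|w\|_1/(6d)$;
4. $\mathbb E\,H^2(\mathcal C(w),\mathcal C(w'))\le\kappa\,H^2(w,w')$;
5. $\mathbb E\|\mathcal C(w)-\mathcal C(w')\|_1\le\sqrt\kappa\,\|w-w'\|_1$.

It is essential that $\kappa$ is close to one. The operator will be composed $L$ times, and any fixed constant larger than one would cost a power of $d$.

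## 4 Correlated Sampling for Product Distributions

Let $P=\bigotimes_{j=1}^dP_j$, where each $P_j$ is a distribution on $\mathbb Z$ given as a list of at most $m$ atoms.

**4.1. Sparsification along a tree.** Fix a balanced binary tree with leaves $1,\dots,d$. It has at most $L$ levels and fewer than $2d$ nodes. Each node $v$ has its own independent family of marks, and hence its own operator $\mathcal C_v$.

> **Algorithm 1: Tree sparsification**
> 1. **Input:** $P_1,\dots,P_d$ and the marks of all nodes.
> 2. At each leaf $j$, set $w_j=\mathcal C_j(P_j)$.
> 3. At each node $v$ with children $v_1,v_2$, set $w_v=\mathcal C_v(w_{v_1}\otimes w_{v_2})$.
> 4. Return the vector at the root, denoted $w^P$.

**Theorem 2.** *For every product distribution $P$,*
$$\mathbb E\,w^P=P,\qquad \mathbb E\|w^P\|_0\le K,\qquad \mathbb E\|w^P\|_1^2\le2. \tag{2}$$
*For two product distributions processed with the same marks,*
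$$\mathbb E\|w^P-w^Q\|_1\le\min\Big\{\tfrac{10}3H(P,Q),\ \ \tfrac87\sum_j\|P_j-Q_j\|_1,\ \ 64\,\mathrm{TV}(P,Q)\Big\}. \tag{3}$$
*The expected running time of Algorithm 1 is $\mathcal O(dK^2+dm)$.*

**4.2. From sparse weights to a sample.** Since $w^P$ has small support, rejection sampling is now affordable.

> **Algorithm 2: Correlated sampler $\mathcal S$**
> 1. **Input:** $P_1,\dots,P_d$, a parameter $\lambda\in(0,1/6]$, and a shared seed.
> 2. For trials $t=1,2,\dots$, each using its own independent part of the seed:
>    - compute $w^P$ by Algorithm 1;
>    - take a further family of marks $V_z$ on $\mathbb Z^d$ and form $A_P=\{z:V_z<\lambda w^P(z)\}$;
>    - if $A_P\neq\emptyset$, return its lexicographically first element.

**Theorem 3.** *Algorithm 2 runs in expected time $\mathcal O((d^{3+o(1)}+dm)/\lambda)$. For every $z$,*
$$\Pr[\mathcal S(P)=z]\le P(z)/(1-\lambda).$$
*In particular, the output lies in the support of $P$, and its law is within total variation distance $\lambda$ of $P$. For all product distributions $P,Q$,*
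$$\Pr[\mathcal S(P)\ne\mathcal S(Q)]\le\min\{4H(P,Q),\ 80\,\mathrm{TV}(P,Q)\}.$$

For comparison, every coupling of $P$ and $Q$ disagrees with probability at least $\mathrm{TV}(P,Q)$, even if it is designed with knowledge of both.

## 5 Replicable Estimation

**5.1. Rounding with constant stability.** For $t\in\mathbb R$, define a distribution on the integers adjacent to $t$ by
$$B_t(k)=\cos^2\big(\tfrac\pi2(t-k)\big)\quad\text{if }|t-k|<1,\qquad B_t(k)=0\quad\text{otherwise}.$$
Let $\mathcal R(x)=\mathcal S(B_{x_1}\otimes\dots\otimes B_{x_d})$, with $\lambda=1/6$.

**Theorem 4.** *The map $\mathcal R$ is a $5$-stable rounding, and it can be evaluated in expected time $d^{3+o(1)}$.*

After rescaling, the cells of $\mathcal R$ have diameter at most $\Delta$ and separate $x$ from $y$ with probability at most $10\sqrt d\,\|x-y\|_2/\Delta$. This is the optimal order for random partitions of Euclidean space (Charikar et al., 1998), and the cell of a point is now found in polynomial time.

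**5.2. Statistical queries.** Answering $d$ nonadaptive statistical queries amounts to estimating the mean of a distribution on $[0,1]^d$ in the $\ell_\infty$ norm. The coordinates may be dependent. Write $\bar X$ for the sample mean.

**Theorem 5.** *Let $\mathcal D$ be supported on $[0,1]^d$, and let*
$$n\ge\max\Big\{\frac{50d}{\rho^2\varepsilon^2},\ \frac{2\ln(2d/\delta)}{\varepsilon^2}\Big\}.$$
*Then $\frac\varepsilon2\mathcal R(2\bar X/\varepsilon)$ is $\rho$-replicable and has $\ell_\infty$ error at most $\varepsilon$ with probability at least $1-\delta$.*

**5.3. Mean estimation with a covariance bound.** We now allow heavy tails and unequal variances.

**Assumption 1.** The covariance of $\mathcal D$ is at most a known matrix $\Sigma\succ0$. We work in its eigenbasis, so that $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$, and put $T=\operatorname{tr}\Sigma^{1/2}=\sum_j\sigma_j$.

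To obtain high confidence we use a theorem of Hopkins (2020). There are a universal constant $C_0$ and a polynomial-time estimator $\tilde\mu$ such that, under Assumption 1 and for $n\ge C_0\ln(1/\delta')$, with probability at least $1-\delta'$,
$$\|\tilde\mu-\mu\|_2\le C_0\Big(\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{\|\Sigma\|\ln(1/\delta')/n}\Big). \tag{4}$$

> **Algorithm 3: Replicable mean estimation**
> 1. Set $h_j=\frac\varepsilon4\sqrt{\sigma_j/T}$ and $D=\operatorname{diag}(h_1,\dots,h_d)$.
> 2. Compute $y=D\,\mathcal R(D^{-1}\bar X)$.
> 3. Compute $\tilde\mu$ as in (4), with $\delta'=\delta/8$.
> 4. Return $y$ if $\|y-\tilde\mu\|_2\le3\varepsilon/4$, and $\tilde\mu$ otherwise.

**Theorem 6.** *Let Assumption 1 hold and let $0<\delta\le\rho\le1/2$. There is a universal constant $C$ such that, if*
$$n\ge C\left(\frac{(\operatorname{tr}\Sigma^{1/2})^2}{\rho^2\varepsilon^2}+\Big(1+\frac{\|\Sigma\|}{\varepsilon^2}\Big)\ln\frac1\delta\right),$$
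*then Algorithm 3 is $\rho$-replicable and has Euclidean error at most $\varepsilon$ with probability at least $1-\delta$. It can be made to run in worst-case time polynomial in $n$, $d$ and $1/\rho$.*

For $\Sigma=I$ the leading term is $d^2/(\rho^2\varepsilon^2)$, which answers the question of Section 1.2.

**5.4. A matching lower bound.** The next result holds regardless of running time. The case $\Sigma=I$ is due to Hopkins et al. (2024).

**Theorem 7.** *Let $\Sigma\succ0$ and $0<\delta\le\rho\le1/12$. Suppose that, for every $\mu\in\mathbb R^d$, an $n$-sample algorithm is $\rho$-replicable on $\mathcal N(\mu,\Sigma)$ and has error at most $\varepsilon$ with probability at least $1-\delta$. Then*
$$n\ge\max\left\{\frac{(\operatorname{tr}\Sigma^{1/2})^2}{36^2\rho^2\varepsilon^2},\ \ \frac{2\|\Sigma\|}{9\varepsilon^2}\ln\frac1{4\delta}\right\}.$$

Thus the leading term of Theorem 6 is optimal, and the entire bound is optimal up to a constant when $\varepsilon^2\le\|\Sigma\|$.

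# Appendix

## A Conclusions and Limitations

Replicable mean estimation under a known covariance bound has no gap between its statistical and its polynomial-time sample complexity.

### A.1 Technical contributions and earlier ideas

The new ingredients are the operator of Definition 3, its distance bounds, and their propagation through a tree. Several surrounding ideas come from earlier work.

- Combining correlated sampling with the tensorization of Hellinger distance goes back to Raz (2008) and Barak et al. (2008). Squared-sine profiles appear in Kindler et al. (2008). Definition 3 places such a profile on the logarithm of a weight.
- Merging and thinning lists along a tree is used by Wagner (2002) and in divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017). Ratios of weights to uniform marks underlie priority sampling (Duffield et al., 2007). Resampling that is continuous in a parameter was studied by Malik and Pitt (2011).
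- Rescaling by a matrix before quantizing, with a separate step for each coordinate, is used for gradient compression by Wang et al. (2022). The scaling by $\Sigma^{1/4}$ and the quantity $\operatorname{tr}\Sigma^{1/2}$ appear in private mean estimation (Dagan et al., 2024).
- The truncation level in Lemma 1 is chosen as in classical moment estimates (Latała, 1997). The proof of Theorem 7 uses the regions of canonical outputs from Hopkins et al. (2024), with an anisotropic volume estimate.

### A.2 Limitations

- The factor $e^{\mathcal O(\sqrt{\log d})}$ in the running time is very large at practical dimensions. We have not optimized constants or run experiments.
- The law of $\mathcal S(P)$ is only approximately $P$. This does not affect Theorems 4–6, which use only its support.
- Theorem 6 needs $\Sigma$. Given only a bound $\tau$ on the trace of the covariance, the same proof with equal steps gives the leading term $d\tau/(\rho^2\varepsilon^2)$. We do not study adaptation to an unknown covariance. See Gaucher et al. (2026) for obstacles in the private setting.

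## B Proofs for Section 3: Unbiased Sparsification

### B.1 Properties of the profile

The function $\varphi$ is Lipschitz on $\mathbb R$ and satisfies
$$\int\varphi^2=1,\qquad \int\varphi\varphi'=0,\qquad\int(\varphi')^2=\frac{\pi^2}{c^2}. \tag{5}$$
The substitution $\tau=\ln(s/d)$ gives $\int g=1$. The function $g$ is Lipschitz and supported on $[d,K]$, and
$$\max g\le\frac2{cd}\le\frac1{6d}.$$
It is unimodal, because $e^{-\tau}\sin^2(\pi\tau/c)$ is log-concave on $(0,c)$.

For $U$ uniform on $[0,1)$ and any measurable $F\ge0$,
$$\mathbb E\sum_{i\in\mathbb Z}F(U+i)=\int F. \tag{6}$$

### B.2 Proof of Theorem 1

Fix entries $p,q\ge0$ and write $W_p=W(p,U)$ and $W_q=W(q,U)$.

*Part 1.* For $p>0$, identity (6) gives $\mathbb EW_p=\int g(t/p)\,dt=p$.

*Part 2.* A term of $W_p$ can be nonzero only if $0<U+i<Kp$. By (6), the expected number of such $i$ is $Kp$. Hence $\Pr[W_p>0]\le Kp$, and we sum over the entries.

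*Part 3.* Each superlevel set of $t\mapsto g(t/p)$ is an interval. An interval of length $\ell$ contains at most $\ell+1$ points of $U+\mathbb Z$. Integrating over the levels gives
$$W_p\le p+\max g\le p+\frac1{6d}.$$
Thus $\mathbb EW_p^2\le p^2+p/(6d)$, so $\operatorname{Var}W_p\le p/(6d)$. The variances add because the marks are pairwise independent.

*Part 4.* If $p=0$ or $q=0$, then $\mathbb E(\sqrt{W_p}-\sqrt{W_q})^2=(\sqrt p-\sqrt q)^2$ by Part 1. Assume $p,q>0$ and put $\varphi_p(\tau)=\varphi(\tau-\ln p)$.

The number $\sqrt{W_p}$ is the $\ell_2$ norm of the sequence $\big(\sqrt{g((U+i)/p)}\big)_i$. The reverse triangle inequality, (6), and the substitution $\tau=\ln(t/d)$ give
$$
\begin{aligned}
\mathbb E\big(\sqrt{W_p}-\sqrt{W_q}\big)^2
&\le\int_0^\infty\Big(\sqrt{g(t/p)}-\sqrt{g(t/q)}\Big)^2dt\\
&=\big\|\sqrt p\,\varphi_p-\sqrt q\,\varphi_q\big\|_{L_2}^2\\
&=(\sqrt p-\sqrt q)^2+\sqrt{pq}\,\|\varphi_p-\varphi_q\|_{L_2}^2\\
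&\le(\sqrt p-\sqrt q)^2+\frac{\pi^2}{c^2}\sqrt{pq}\,\ln^2\frac pq .
\end{aligned}
$$
The third line uses $\|\varphi_p\|_{L_2}=\|\varphi_q\|_{L_2}=1$. The fourth uses $\|\varphi(\cdot+s)-\varphi\|_{L_2}\le|s|\,\|\varphi'\|_{L_2}$ and (5). Finally,
$$(\sqrt p-\sqrt q)^2=4\sqrt{pq}\,\sinh^2\Big(\tfrac14\ln\frac pq\Big)\ge\tfrac14\sqrt{pq}\,\ln^2\frac pq .$$
The expectation is therefore at most $\kappa(\sqrt p-\sqrt q)^2$. Summing over the entries proves the claim.

*Part 5.* Again we may assume $p,q>0$. For every $r>0$,
$$\int_0^\infty|\partial_r\,g(t/r)|\,dt=\int_0^\infty s|g'(s)|\,ds=\int|\varphi|\,|2\varphi'-\varphi|\le\|2\varphi'-\varphi\|_{L_2}=\sqrt\kappa,$$
by Cauchy–Schwarz and (5). Integrating over $r$ between $p$ and $q$, and using (6),
$$\mathbb E|W_p-W_q|\le\int|g(t/p)-g(t/q)|\,dt\le\sqrt\kappa\,|p-q|. \qquad\blacksquare$$

## C Proofs for Section 4: Correlated Sampling

### C.1 A decomposition of total variation distance

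The following lemma is needed only for the bounds in terms of $\mathrm{TV}(P,Q)$. Section 5 does not depend on it.

**Lemma 1.** *Let $P\neq Q$ be product distributions with $\mathrm{TV}(P,Q)\le1/10$. There are $\theta\le8\,\mathrm{TV}(P,Q)$ and product distributions $\tilde P,\tilde Q$ such that*
$$\sum_j\|P_j-\tilde P_j\|_1\le2\theta,\qquad\sum_j\|Q_j-\tilde Q_j\|_1\le2\theta,\qquad H(\tilde P,\tilde Q)\le\theta .$$

*Proof.* Let $M_j=(P_j+Q_j)/2$, and write $P_j=(1+\xi_j)M_j$ and $Q_j=(1-\xi_j)M_j$. Expectations without a subscript are under $M_j$. Then $|\xi_j|\le1$ and $\mathbb E\xi_j=0$.

*Choice of $\theta$.* Define
$$\psi_j(\theta)=\mathbb E\min\{\xi_j^2/\theta^2,\ |\xi_j|/\theta\},\qquad\Psi=\sum_j\psi_j .$$
We have
$$H^2(P_j,Q_j)=\mathbb E\Big[1-\sqrt{1-\xi_j^2}\Big]\ge\tfrac12\mathbb E\xi_j^2\ge\tfrac18\psi_j(1/2).$$
If $\Psi(1/2)>1$, then (1) gives $\mathrm{TV}\ge H^2\ge1-e^{-1/8}>1/10$, a contradiction. Since $\Psi$ is continuous and tends to infinity at $0$, there is $\theta\in(0,1/2]$ with $\Psi(\theta)=1$. Fix it and write $\psi_j=\psi_j(\theta)$.

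*The intermediate distributions.* Let
$$\zeta_j=\xi_j\mathbf 1_{|\xi_j|\le\theta}-\mathbb E\big[\xi_j\mathbf 1_{|\xi_j|\le\theta}\big].$$
This function has mean zero and $|\zeta_j|\le2\theta\le1$. So $\tilde P_j=(1+\zeta_j)M_j$ and $\tilde Q_j=(1-\zeta_j)M_j$ are probability distributions. Since $\mathbb E\xi_j=0$,
$$\|P_j-\tilde P_j\|_1=\|Q_j-\tilde Q_j\|_1=\mathbb E|\xi_j-\zeta_j|\le2\,\mathbb E\big[|\xi_j|\mathbf 1_{|\xi_j|>\theta}\big]\le2\theta\psi_j .$$
Also $H^2(\tilde P_j,\tilde Q_j)\le\mathbb E\zeta_j^2\le\theta^2\psi_j$. Summing over $j$ gives the three stated inequalities.

*The bound on $\theta$.* Let $\eta_j$ be $\xi_j/\theta$ clipped to $[-1,1]$. Then $\xi_j\eta_j\ge0$, $\mathbb E\xi_j\eta_j=\theta\psi_j$, and $\mathbb E\eta_j^2\le\psi_j$. Put
$$\alpha_j=\mathbb Ee^{\mathrm i\eta_j/4},\qquad\beta_j=\mathbb E\,\xi_j\big(e^{\mathrm i\eta_j/4}-1\big),\qquad t_j=\frac{\theta\psi_j}4,\qquad t=\sum_jt_j=\frac\theta4\le\frac18.$$
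Taylor's inequality gives
$$|\alpha_j-1|\le\tfrac14,\qquad|\alpha_j|\ge1-\tfrac{\psi_j}{32},\qquad|\beta_j|\le t_j,\qquad|\beta_j-\mathrm it_j|\le\tfrac{t_j}8 .$$
Hence $r_j=\beta_j/\alpha_j$ satisfies $|r_j|\le\frac{32}{31}t_j$ and $|r_j-\mathrm it_j|\le\frac{12}{31}t_j$. With $s=\sum_j|r_j|\le\frac{32}{31}t$, it follows that
$$\Big|\sum_jr_j\Big|\ge\tfrac{19}{31}t,\qquad \sinh s-s\le\frac{s^3}5\le\frac t{100},\qquad\prod_j|\alpha_j|\ge\tfrac{31}{32}.$$
Test $P$ against $Q$ with $f(z)=\prod_je^{\mathrm i\eta_j(z_j)/4}$, which has modulus one. Expanding the products below and bounding the terms of odd degree at least three by $\sinh s-s$, we get
$$
\begin{aligned}
2\,\mathrm{TV}(P,Q)\ge|\mathbb E_Pf-\mathbb E_Qf|
&=\prod_j|\alpha_j|\cdot\Big|\prod_j(1+r_j)-\prod_j(1-r_j)\Big|\\
&\ge\tfrac{31}{32}\cdot2\big(\tfrac{19}{31}-\tfrac1{100}\big)t\ \ge\ \frac\theta4 . \qquad\blacksquare
\end{aligned}
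$$

### C.2 Proof of Theorem 2: tree sparsification

For a node $v$, let $P_v,Q_v$ be the products of the marginals below $v$. Let $w_v,w'_v$ be the vectors computed there from $P$ and $Q$. The vectors at two siblings depend on disjoint sets of marks, and so are independent. We apply Theorem 1 at each node conditionally on its children. Note that $\kappa^{L/2}\le e^{1/8}<8/7$.

*Moments.* By Part 1 of Theorem 1 and induction, $\mathbb Ew_v=P_v$. In particular $Z_v=\|w_v\|_1$ has mean one. Part 2 then gives $\mathbb E\|w_v\|_0\le K$. Part 3 gives $\mathbb EZ_v^2\le1+\frac1{6d}$ at a leaf, and at an internal node
$$\mathbb EZ_v^2\le\mathbb EZ_{v_1}^2\,\mathbb EZ_{v_2}^2+\tfrac1{6d}\le\big(1+\tfrac1{6d}\big)\mathbb EZ_{v_1}^2\,\mathbb EZ_{v_2}^2 .$$
There are fewer than $2d$ nodes, so the second moment at the root is at most $e^{1/3}<2$. This proves (2).

*The Hellinger bound.* Since the expected masses equal one,
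$$D_v:=\mathbb EH^2(w_v,w'_v)=1-\mathbb E\sum_z\sqrt{w_v(z)w'_v(z)}\ \in[0,1].$$
We claim that $D_v\le\kappa^iH^2(P_v,Q_v)$ if the subtree of $v$ has at most $i$ levels. For a leaf this is Part 4.

For an internal node, let $\Phi(x,y)=x+y-xy$, which is nondecreasing in each argument on $[0,1]^2$. Independence gives
$$\mathbb EH^2(w_{v_1}\otimes w_{v_2},\,w'_{v_1}\otimes w'_{v_2})=\Phi(D_{v_1},D_{v_2}).$$
Put $a=\kappa^{i-1}$, $x=H^2(P_{v_1},Q_{v_1})$ and $y=H^2(P_{v_2},Q_{v_2})$, so that $H^2(P_v,Q_v)=\Phi(x,y)$.

- If $ax,ay\le1$, then $\Phi(D_{v_1},D_{v_2})\le\Phi(ax,ay)\le a\Phi(x,y)$.
- Otherwise, $\Phi(D_{v_1},D_{v_2})\le1\le a\max\{x,y\}\le a\Phi(x,y)$.

One more application of Part 4 proves the claim. At the root, Cauchy–Schwarz gives
$$\mathbb E\|w^P-w^Q\|_1\le\sqrt{2D_{\rm root}}\,\Big(\mathbb E\sum_z\big(\sqrt{w^P(z)}+\sqrt{w^Q(z)}\big)^2\Big)^{1/2}\le2\sqrt2\,\kappa^{L/2}H(P,Q),$$
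which is at most $\frac{10}3H(P,Q)$.

*The $\ell_1$ bound.* We have
$$\|w_{v_1}\otimes w_{v_2}-w'_{v_1}\otimes w'_{v_2}\|_1\le\|w_{v_1}-w'_{v_1}\|_1\|w_{v_2}\|_1+\|w'_{v_1}\|_1\|w_{v_2}-w'_{v_2}\|_1 .$$
By independence and Part 5, $e_v=\mathbb E\|w_v-w'_v\|_1$ satisfies $e_v\le\sqrt\kappa\,(e_{v_1}+e_{v_2})$. At a leaf, $e_j\le\sqrt\kappa\,\|P_j-Q_j\|_1$. Hence $e_{\rm root}\le\frac87\sum_j\|P_j-Q_j\|_1$.

*The total variation bound.* If $\mathrm{TV}(P,Q)>1/10$, the bound follows from $\mathbb E\|w^P-w^Q\|_1\le2$. Otherwise, apply Lemma 1 and the triangle inequality through $w^{\tilde P}$ and $w^{\tilde Q}$. The two bounds just proved give
$$\mathbb E\|w^P-w^Q\|_1\le\tfrac87\cdot4\theta+\tfrac{10}3\theta\le8\theta\le64\,\mathrm{TV}(P,Q).$$

*Running time.* By the proof of Part 2, each node evaluates at most $K$ terms of $g$ in expectation. A leaf therefore costs $\mathcal O(m+K)$.

At an internal node, the inner product defining the mark of a pair $(z',z'')$ is the sum of a contribution from $z'$ and one from $z''$. Precomputing these contributions costs $\mathcal O(Kd)$ in expectation. Each pair then takes constant time, apart from the terms of $g$ already counted. By independence there are at most $K^2$ pairs in expectation. Writing out the survivors costs $\mathcal O(Kd)$. Since $d\le K$, the total is $\mathcal O(dK^2+dm)$. $\blacksquare$

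### C.3 Proof of Theorem 3: the sampler

Consider one trial, and condition on $w^P$, with mass $Z$. We claim that
$$\Pr[A_P\ne\emptyset\mid w^P]\ge\lambda Z-\lambda^2Z^2/2 .$$
If $\lambda w^P(z)\ge1$ for some $z$, the left side is one and the right side is at most $1/2$. Otherwise the claim is the second Bonferroni inequality for pairwise independent events. By (2),
$$q_P:=\Pr[A_P\neq\emptyset]\ge\lambda(1-\lambda).$$

The trials are independent and identically distributed. Their expected number is $1/q_P$, so Wald's identity gives the running time. Moreover,
$$\Pr[\mathcal S(P)=z]\le\frac{\Pr[z\in A_P]}{q_P}\le\frac{\lambda P(z)}{\lambda(1-\lambda)} .$$

Now run the sampler on $P$ and $Q$ with the same seed. Consider the first trial in which $A_P\cup A_Q\ne\emptyset$. If $A_P=A_Q$ in this trial, both runs stop and return the same point. Therefore
$$\Pr[\mathcal S(P)\ne\mathcal S(Q)]\le\frac{\Pr[A_P\ne A_Q]}{\Pr[A_P\cup A_Q\ne\emptyset]}\le\frac{\lambda\,\mathbb E\|w^P-w^Q\|_1}{\lambda(1-\lambda)} .$$
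The result follows from (3) and $1/(1-\lambda)\le6/5$. $\blacksquare$

## D Proofs for Section 5: Replicable Estimation

### D.1 Proof of Theorem 4: stable rounding

The output lies in the support of $\bigotimes_jB_{x_j}$, so $\|\mathcal R(x)-x\|_\infty<1$.

For $t\in[k,k+1]$, the vector $\sqrt{B_t}\in\ell_2(\mathbb Z)$ equals
$$\cos\big(\tfrac\pi2(t-k)\big)\,\mathbf e_k+\sin\big(\tfrac\pi2(t-k)\big)\,\mathbf e_{k+1}.$$
Thus $t\mapsto\sqrt{B_t}$ is a continuous curve of speed $\pi/2$, and $H^2(B_t,B_{t'})\le\frac{\pi^2}8(t-t')^2$. By (1) and Theorem 3,
$$\Pr[\mathcal R(x)\ne\mathcal R(y)]\le\sqrt2\,\pi\|x-y\|_2\le5\|x-y\|_2 .$$
The running time is that of Theorem 3 with $m=2$. $\blacksquare$

### D.2 Proof of Theorem 5: statistical queries

Rounding changes each coordinate by less than $\varepsilon/2$. By Hoeffding's inequality,
$$\Pr[\|\bar X-\mu\|_\infty>\varepsilon/2]\le2de^{-n\varepsilon^2/2}\le\delta.$$
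Two independent sample means satisfy $\mathbb E\|\bar X-\bar X'\|_2^2\le d/(2n)$. The seed is independent of the data, so Theorem 4 bounds the probability of different outputs by $\frac{10}\varepsilon\sqrt{d/(2n)}\le\rho$. $\blacksquare$

### D.3 Proof of Theorem 6: mean estimation

Note that $\operatorname{tr}\Sigma\le T^2$. Choose $C$ so that $n\ge3200\,T^2/(\rho^2\varepsilon^2)$, and so that (4) gives $\|\tilde\mu-\mu\|_2\le\varepsilon/4$ with probability at least $1-\delta/8$.

*Accuracy.* The output is always within $3\varepsilon/4$ of $\tilde\mu$. It is therefore within $\varepsilon$ of $\mu$ with probability at least $1-\delta/8$.

*Replicability.* We have $\sum_jh_j^2=\varepsilon^2/16$ and $\sum_j\sigma_j^2/h_j^2=16T^2/\varepsilon^2$. By Theorem 4, the rounded points $y,y'$ of two runs satisfy
$$\Pr[y\ne y']\le5\,\mathbb E\|D^{-1}(\bar X-\bar X')\|_2\le5\sqrt{\frac{32T^2}{n\varepsilon^2}}\le\frac\rho2 .$$
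Since $\|y-\bar X\|_2\le\varepsilon/4$, a run returns $y$ whenever both $\bar X$ and $\tilde\mu$ are within $\varepsilon/4$ of $\mu$. By Markov's inequality, this fails with probability at most
$$\frac{16\operatorname{tr}\Sigma}{n\varepsilon^2}+\frac\delta8\le\frac{\rho^2}{200}+\frac\rho8 .$$
So the two outputs differ with probability at most $0.76\rho$.

*Worst-case time.* Stop the evaluation of $\mathcal R$ after $10/\rho$ times the bound on its expected running time, and return $\tilde\mu$ in that case. Accuracy is unaffected. By Markov's inequality, the probability of different outputs increases by at most $0.2\rho$. $\blacksquare$

### D.4 Proof of Theorem 7: the lower bound

Call $\mu$ *good for the seed $r$* if there is a point $y$ such that
$$\|y-\mu\|_2\le\varepsilon\qquad\text{and}\qquad\Pr_{X\sim\mathcal N(\mu,\Sigma)^n}[\mathcal A(X;r)=y]\ge\tfrac34 .$$
This $y$ is unique, and we call it the canonical output.

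*Most means are good.* Fix $\mu$. Given $r$, two runs agree with probability at most the mass of the largest atom of the output. By Markov's inequality, this mass is below $3/4$ for at most a $4\rho$ fraction of seeds. An atom of mass at least $3/4$ is farther than $\varepsilon$ from $\mu$ for at most a $4\delta/3$ fraction of seeds. So $\mu$ is good with probability at least $1-6\rho$.

By Fubini's theorem, for each $R>0$ there is a seed whose good means fill at least a $1-6\rho$ fraction of $[0,R]^d$. Fix that seed. Let $F_y$ be the set of good means in this cube with canonical output $y$.

*The regions are separated.* Let $\mu\in F_y$ and $\mu'\in F_{y'}$ with $y\ne y'$. The two laws of the sample have total variation distance at least $1/2$. By Pinsker's inequality this distance is at most $\frac{\sqrt n}2\|\Sigma^{-1/2}(\mu-\mu')\|_2$. Hence
$$\|\Sigma^{-1/2}(\mu-\mu')\|_2\ge n^{-1/2}.$$
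Put $t=1/(3\sqrt n)$ and $E=\{t\Sigma^{1/2}u:\|u\|_2\le1\}$. Then only finitely many $F_y$ are nonempty, and the sets $F_y+E$ are pairwise disjoint.

*Each region expands.* Since $F_y$ lies in the ball of radius $\varepsilon$ about $y$,
$$F_y+E\ \supseteq\ y+\Big(I+\frac t\varepsilon\Sigma^{1/2}\Big)(F_y-y).$$
The set on the right has volume $\prod_j(1+t\sigma_j/\varepsilon)\operatorname{vol}(F_y)\ge(1+tT/\varepsilon)\operatorname{vol}(F_y)$. Summing over $y$,
$$(1+tT/\varepsilon)(1-6\rho)R^d\le\big(R+2t\|\Sigma\|^{1/2}\big)^d .$$
Letting $R\to\infty$ gives $tT/\varepsilon\le6\rho/(1-6\rho)\le12\rho$. This is the first bound.

*The confidence term.* Take two means at distance $3\varepsilon$ along a top eigenvector of $\Sigma$. The estimator distinguishes them with error probabilities at most $\delta$. The Kullback–Leibler divergence between the two samples is $9n\varepsilon^2/(2\|\Sigma\|)$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12\exp\big(-9n\varepsilon^2/(2\|\Sigma\|)\big)$, which is the second bound. $\blacksquare$

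## E Finite Precision

**Proposition 1.** *Suppose that all atoms of the $P_j$ have absolute value at most $N\ge1$, and that their probabilities can be computed to $B$ bits in time polynomial in $B$. Let $\eta\in(0,1/2)$. For a suitable $B=\mathcal O(\log(dmN/(\lambda\eta)))$, Algorithm 2 can be simulated from the first $B$ bits of each random real. The simulation takes an expected number of bit operations polynomial in $d,m,B,1/\lambda$, and returns the output of the exact algorithm with probability at least $1-\eta$.*

*Proof.* Form tensor products exactly. Replace each input probability and each value of $W$ by a nonnegative multiple of $2^{-B}$ that underestimates it by at most $2^{1-B}$. Truncating the seed moves each mark by at most $\gamma=(1+dN)2^{-B}$ modulo $1$.

The function $W(p,\cdot)$ has period one, and its variation over a period is at most $2\max g\le1$. Consequently
$$\mathbb E\sup_{|s|\le\gamma}|W(p,U+s)-W(p,U)|\le2\gamma .$$
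Also, an entry $p$ survives with probability at most $Kp+2\gamma$.

Let $e_v$ be the expected $\ell_1$ distance between the computed and exact vectors at node $v$, and put $\gamma'=8\gamma(25K^2+m)$. Take $B$ large enough that $4^L\gamma'\le1$. We show by induction that a node whose subtree has at most $i$ levels satisfies $e_v\le(4^i-1)\gamma'/3\le1$, and that its computed vector has expected support size at most $5K$.

The computed input to a node has expected mass at most $4$, and at most $25K^2+m$ entries in expectation. Its output therefore has expected support size at most $4K+\gamma'\le5K$. Part 5 of Theorem 1 gives $e_v\le\gamma'$ at a leaf, and at an internal node
$$e_v\le\sqrt\kappa\,(e_{v_1}+e_{v_2}+e_{v_1}e_{v_2})+\gamma'\le4\max\{e_{v_1},e_{v_2}\}+\gamma' .$$
This completes the induction, and gives $e_{\rm root}=\mathcal O(d^2\gamma')$.

In one trial, the computed and exact accepted sets differ with probability at most $\lambda e_{\rm root}+10K\gamma$. Run $\lceil2\ln(2/\eta)/\lambda\rceil$ trials. The exact algorithm stops within these trials except with probability $\eta/2$. For $B$ as stated, a union bound shows that all these trials agree except with probability $\eta/2$. The bounds on expected mass and support size give the running time. $\blacksquare$
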